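# Random small step limits of the null space algorithm for inequality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null space algorithm of Feppon, Allaire and Dapogny is the explicit Euler scheme for an Ordinary Differential Equation (ODE) with a discontinuous right-hand side. We ask whether its optimization paths have a limit as the time step vanishes. From infeasible initial points, they need not. We give a polynomial problem in the plane for which, with step $1/N$ and $N$ large, the local minimizer that is reached depends on $N$ modulo 4. We also give a linear program in $\mathbb R^3$ for which the paths fail to converge, along any sequence of vanishing steps, for almost every initial point in an open set. For smooth problems in a Hilbert space, we introduce a piecewise deterministic Markov process with one hidden variable per saturated constraint. When the initial point depends smoothly on a random parameter with a density, we prove that the paths converge in law to this process on a bounded time interval, under two almost sure hypotheses. The process must have finitely many nondegenerate switches, which excludes sliding motions, and it must satisfy a nonresonance condition. The second hypothesis can be dropped if the step is given an arbitrarily small random analytic modulation.

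**Keywords.** Nonlinear constrained optimization, null space method, discontinuous ODEs, piecewise deterministic Markov processes.

**AMS Subject classifications.** 65K10, 34A36, 65L20, 60F17.

## 1. Introduction

Many first-order methods for the problem

$$\min_{x\in V}J(x)\quad\text{s.t.}\quad \boldsymbol g(x)=0,\quad \boldsymbol h(x)\le 0, \tag{1.1}$$

with $\boldsymbol g:V\to\mathbb R^p$ and $\boldsymbol h:V\to\mathbb R^q$, are designed as dynamical systems and discretized afterwards [13, 15]. The null space algorithm of Feppon, Allaire and Dapogny [4], which is used in shape and topology optimization, is one of them. With a time step $\delta>0$ and two constants $\alpha_J,\alpha_C>0$, it reads

$$x_{n+1}=x_n-\delta\big(\alpha_J\boldsymbol\xi_J(x_n)+\alpha_C\boldsymbol\xi_C(x_n)\big). \tag{1.2}$$

The range space step $\boldsymbol\xi_C$ is a Gauss–Newton direction for the equalities and for the inequalities in $\widetilde I(x)=\{i\mid h_i(x)\ge0\}$. The null space step $\boldsymbol\xi_J$ is the projection of $\nabla J$ tangentially to the equalities and to a subset $\widehat I(x)\subset\widetilde I(x)$, which is selected by a dual quadratic program.

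Let $x^\delta$ be the piecewise affine path with $x^\delta(n\delta)=x_n$. In [4], the underlying ODE is studied on intervals where $\widetilde I$ is constant and is restarted when this set changes. The scheme is expected to follow the resulting trajectory for small steps [4, Remarks 7 and 8]. We ask a more basic question: *does $x^\delta$ have a limit as $\delta\to0$, and if not, what describes it?*

The difficulty is visible on a single constraint. If $i\in\widehat I(x_n)$ and $F=(x_{n+1}-x_n)/\delta$, Taylor's formula gives

$$h_i(x_{n+1})=(1-\alpha_C\delta)\,h_i(x_n)+\tfrac{\delta^2}{2}\,\mathrm D^2h_i(F,F)+O(\delta^3).$$

The iterates enter $\{h_i\ge0\}$ with an overshoot of order $\delta$. If the curvature term is negative, it removes this overshoot in a number of steps of order $1/\delta$, that is, in a time of order one. The constraint is then dropped, although its multiplier is positive, and the range space step of the other constraints may carry the path away from it. The release time therefore depends on the fraction of a step by which the boundary was overshot. This fraction has no limit.

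Our first contribution is a limit theorem. We define an explicit process in which the rescaled overshoots are additional state variables and the overshoot fractions are independent and uniform. Theorem 1 gives convergence in law of $x^\delta$ to this process for random initial points, with any finite number of smooth constraints. It assumes that almost surely the process is *regular* (finitely many nondegenerate switches, no sliding) and *nonresonant*. Theorem 2 removes the second assumption, for a fixed initial point, when the step is slightly and randomly modulated.

Our second contribution consists of two explicit problems, with everywhere qualified constraints, for which no deterministic limit exists. In the first one, the local minimizer that is reached depends on the arithmetic of $1/\delta$ (Theorem 3). The second one is a linear program, where the randomness comes from a sliding motion instead of curvature (Theorem 4).

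Convergence theories for related methods concern the stationarity of the iterates; see Goyens and Feppon [6] for equality constraints and Muehlebach and Jordan [11] for a scheme based on the violated inequalities. For discontinuous ODEs, Filippov's theory [5] places the limit points of Euler polygons among the solutions of a differential inclusion, but it does not choose between them. The closest work on this choice is that of Jeffrey, Kafanas and Simpson [9]. They describe Euler's scheme near intersecting discontinuities by piecewise translations, as we do in the "cascades" below. Random continuations of deterministic systems are also known at separatrix crossings [12], at two-folds [14], at non-Lipschitz singularities [3] and for scalar discontinuous ODEs [1]. Gradient descent can behave stochastically when its step does not resolve a fine scale of the objective [10]; here the data are fixed and the step vanishes. To our knowledge, a random small step limit of (1.2) has not been described before. Our proofs use two classical ideas: modified equations [7, Chapter IX] and the method of arbitrary functions of Poincaré and Hopf [8].

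Section 2 defines the limit process. Section 3 compares it with the iterates, and Section 4 proves the convergence in law. Section 5 treats the two examples, and Section 6 lists what remains open.

## 2. Definition of the limit process

### 2.1. Notations and preliminaries

Throughout, $V$ is a Hilbert space and $J,\boldsymbol g,\boldsymbol h$ are of class $\mathcal C^\infty$. For $I\subset\{1,\dots,q\}$, let $\boldsymbol C_I=(\boldsymbol g,(h_i)_{i\in I})$ and let $\Pi_I$ be the orthogonal projector onto $\mathrm{Ker}\,\mathrm D\boldsymbol C_I$. Adjoints are denoted by $\mathcal T$. The constraints are *qualified* at $x$ if $\mathrm D\boldsymbol C_{\widetilde I(x)}(x)$ is onto. By convention, the sequence (1.2) is frozen if it reaches a point where they are not.

A *mode* is a pair $(I,K)$ with $K\subset I\subset\{1,\dots,q\}$. On the open set where $\mathrm D\boldsymbol C_I$ is onto, it has the smooth vector field

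$$F_{I,K}=-\alpha_J\Pi_K\nabla J-\alpha_C\,\mathrm D\boldsymbol C_I^{\mathcal T}(\mathrm D\boldsymbol C_I\mathrm D\boldsymbol C_I^{\mathcal T})^{-1}\boldsymbol C_I. \tag{2.1}$$

We define smooth functions $\boldsymbol\lambda_K$, $\mu_{K,i}$ and $\nu_{K,i}$ by

$$\Pi_K\nabla J=\nabla J+\mathrm D\boldsymbol g^{\mathcal T}\boldsymbol\lambda_K+\sum_{i\in K}\mu_{K,i}\nabla h_i,\qquad \nu_{K,i}=\mathrm Dh_i\,\Pi_K\nabla J .$$

The dual problem of [4] for the set $I$ minimizes $\|\nabla J+\mathrm D\boldsymbol g^{\mathcal T}\boldsymbol\lambda+\sum_{i\in I}\mu_i\nabla h_i\|$ over $\boldsymbol\lambda$ and $\boldsymbol\mu\ge0$. Let $K(I,x)$ be the support of the optimal $\boldsymbol\mu$. By the optimality conditions, it is the unique $K\subset I$ such that $\mu_{K,i}(x)>0$ on $K$ and $\nu_{K,i}(x)\ge0$ on $I\setminus K$. We speak of *strict complementarity* if the latter inequalities are strict.

The mode of a point $x$ is $(\widetilde I(x),\widehat I(x))$, where $\widehat I(x)=K(\widetilde I(x),x)$. The scheme (1.2) is $x_{n+1}=x_n+\delta F_{I,K}(x_n)$, with $(I,K)$ the mode of $x_n$. A point has mode $(I,K)$ exactly when

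$$h_i\ge0\ \ (i\in I),\quad -h_j>0\ \ (j\notin I),\quad \mu_{K,i}>0\ \ (i\in K),\quad \nu_{K,i}\ge0\ \ (i\in I\setminus K). \tag{2.2}$$

The functions in (2.2) are called the *guards* of the mode.

We need two identities. First, (2.1) gives

$$\mathrm Dh_i\,F_{I,K}=-\alpha_Ch_i-\alpha_J\nu_{K,i}\quad(i\in I),\qquad\text{where }\nu_{K,i}=0\text{ if }i\in K. \tag{2.3}$$

Second, for $i\in K$ we have $\Pi_K\nabla J=\Pi_{K\setminus i}\nabla J+\mu_{K,i}\Pi_{K\setminus i}\nabla h_i$. Taking the inner product with $\nabla h_i$ yields

$$\nu_{K\setminus i,i}=-\|\Pi_{K\setminus i}\nabla h_i\|^2\,\mu_{K,i}. \tag{2.4}$$

Where these two functions vanish, the modes $(I,K)$ and $(I,K\setminus i)$ have the same field, and their other guards take the same values.

### 2.2. Arcs, events and cascades

**Definition 1.** Let $x_0\in V$ and let $\theta=(\theta_1,\theta_2,\dots)$ be a sequence of *phases* in $(0,1)$. The trajectory $X=X(x_0,\theta)$ starts at $x_0$, in the mode of $x_0$, and consists of *arcs*. On an arc with mode $(I,K)$ and field $F=F_{I,K}$, each *contact* $i\in Z:=\{i\in K\mid h_i(X)=0\}$ has a *depth* $\eta_i>0$, and

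$$\dot X=F(X),\qquad \dot\eta_i=-\alpha_C\eta_i+\tfrac12\mathrm D^2h_i(X)(F,F). \tag{2.5}$$

The guards of the arc are those of its mode, with $h_i$ replaced by $\eta_i$ for $i\in Z$. The arc ends with an *event* when one of them reaches zero.

* *Switch.* The guard is $\mu_{K,i}$, $\nu_{K,i}$ or $h_i$, with $i\in I\setminus Z$. Then $i$ respectively leaves $K$, enters $K$ or leaves $I$.
* *Unsticking.* The guard is $\mu_{K,i}$ with $i\in Z$. Then $i$ leaves both $I$ and $K$.
* *Impact.* The guard is $-h_j$. If this is the $k$-th impact, we set $\eta_j=\theta_k\,\mathrm Dh_jF$ and run a cascade.
* *Exit.* The guard is $\eta_i$. We run a cascade, starting with $\eta_i=0$.

A *cascade* is instantaneous. With $X$ fixed and $Z^*=\{i\mid h_i(X)=0\}$, put

$$I'=\{i\mid h_i(X)>0\}\cup\{i\in Z^*\mid\eta_i>0\},\qquad K'=K(I',X).$$

If $I'\cap Z^*\subset K'$ and $\mathrm Dh_jF_{I',K'}<0$ for all $j\in Z^*\setminus I'$, the cascade stops. The next arc then starts in the mode $(I',K')$, with the depths $(\eta_i)_{i\in I'\cap Z^*}$. Otherwise, we add $\mathrm Dh_iF_{I',K'}$ to $\eta_i$ for every $i\in Z^*$ and repeat.

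With independent uniform phases, this is a piecewise deterministic Markov process in the sense of [2]. The depth $\eta_i$ stands for $h_i(x_n)/\delta$. When $q=1$, an exit releases the constraint if $v=\mathrm Dh_1F_{\emptyset,\emptyset}$ is negative. If $v>0$, the contact resumes with depth $v$; we call this a *rebound*.

**Definition 2.** The trajectory is *regular* on $[0,T]$ if the following conditions hold.

* **(R1)** The constraints are qualified along $X$, there are finitely many events, and all guards are positive at $t=0$ and $t=T$. There is no contact at $t=0$.
* **(R2)** At each event exactly one guard vanishes, and its time derivative is negative. Any guard that vanishes at the start of an arc has a positive time derivative there.
* **(R3)** Each cascade stops, all its modes are strictly complementary, and all the $\eta_i$, $i\in Z^*$, are nonzero after each update.

### 2.3. Cases where the phases play no role

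**Proposition 1.** *If the $h_i$ are convex, or if $x_0$ is feasible, all the regular trajectories starting from $x_0$ have the same path $X$.*

*Proof.* We first check that the mode following an impact depends only on $X$. The cascade starts in the mode $(I^*,K^*)$ of the point $X$. By the characterization of $K(I,x)$, every $I'$ with $K^*\subset I'\subset I^*$ satisfies $K(I',X)=K^*$. By (2.3), such a mode leaves the depths indexed by $K^*\cap Z^*$ unchanged. Hence $K'=K^*$ throughout, and the cascade can only stop with $I'\cap Z^*=K^*\cap Z^*$.

Only exits remain to be considered. If the $h_i$ are convex, then $\dot\eta_i\ge-\alpha_C\eta_i$ and there is none. If $x_0$ is feasible, so is $X$, and $F_{I',K'}(X)=-\alpha_J\Pi_{K'}\nabla J$. The stopping rule then gives $I'=K'=K(Z^*,X)$. At an exit, this is the mode of the preceding arc, so the path is unaffected. □

## 3. Behavior of the iterates near a regular trajectory

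In this section we fix a regular *reference* trajectory $X(\bar x_0,\bar\theta)$ on $[0,T]$, with $k$ impacts. All estimates take place in a neighborhood of this compact curve where the derivatives involved are bounded. The positive constants $c,C$ do not depend on $\delta$.

The iterates depend discontinuously on $x_0$ because their mode can only change at multiples of $\delta$. We first build a smooth model in which the delays of these changes are free parameters. We then choose the delays so as to reproduce the scheme.

### 3.1. A smooth model with delays

For the field $F$ of a mode, set

$$F^\delta=F-\tfrac\delta2\,\mathrm DF\,F+\delta^2\Big(\tfrac1{12}\mathrm D^2F(F,F)+\tfrac13\,\mathrm DF\,\mathrm DF\,F\Big).$$

By Taylor's formula, the flow of $F^\delta$ over a time $\delta$ is

$$x\mapsto x+\delta F(x)+O(\delta^4). \tag{3.1}$$

We write $\delta=\varepsilon^2$ and list the arcs of the reference trajectory. After each unsticking of $i$ from a mode $(I,K)$, we insert a *short arc* with mode $(I,K\setminus i)$, whose terminal guard is $\eta_i$. To the $l$-th arc of this list, the last arc excepted, we attach a *delay* $\omega_l$. It ranges over a small neighborhood of the reference phase if the arc ends with an impact, and over $[-1,2]$ otherwise.

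The model curve $Y$ starts at a point $x_0$ close to $\bar x_0$, and its depths are $\eta_i=h_i(Y)/\delta$. On the $l$-th arc, $Y$ follows the corresponding field $F^\delta$ until the time $T_l+\delta\omega_l$, where $T_l$ is the zero of the terminal guard close to the reference one. If the reference trajectory has a cascade there, $Y$ next follows the field $F^\delta$ of each nonterminal mode of this cascade, in order, for a time $\delta$ each. The next arc then begins.

Finally, we define a *clock* $c_l$ and a mesh $\delta_l$:

* for an ordinary arc, $c_l=T_l$ and $\delta_l=\delta$;
* for a short arc, $c_l=(T_l-T_{l-1}-\delta\omega_{l-1})/\varepsilon$ and $\delta_l=\varepsilon$.

**Lemma 1.** *The model is well defined for small $\varepsilon$, and the following properties hold.*

1. *Each $c_l$ is a smooth function of $(x_0,\omega_1,\dots,\omega_{l-1},\varepsilon)$, up to and including $\varepsilon=0$. The positions and depths at the ends of the arcs are also smooth in $(x_0,\omega,\varepsilon)$.*
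2. *For $\varepsilon=0$, the model is the trajectory $X(x_0,\theta)$, where $\theta$ is the list of the delays of the impacts. This trajectory is regular and locally Lipschitz in $(x_0,\theta)$ for the uniform norm. Moreover $\sup_{[0,T]}\|Y-X(x_0,\theta)\|\le C\varepsilon$.*

*Proof.* We treat the depths as independent unknowns and check that each stage of the construction is smooth at $\varepsilon=0$. By (2.3), for $i\in I$,

$$\mathrm Dh_iF^\delta=-\alpha_Ch_i-\alpha_J\nu_{K,i}+\delta\,b_i^\delta,$$

where $b_i^\delta$ is smooth in $(x,\delta)$ and $b_i^0=-\frac12\mathrm Dh_i\,\mathrm DF\,F$. For $i\in K$, differentiating (2.3) along $F$ gives $b_i^0=\frac12\mathrm D^2h_i(F,F)$ on $\{h_i=0\}$.

*Ordinary arcs.* The equations are $\dot Y=F^\delta(Y)$ and $\dot\eta_i=-\alpha_C\eta_i+b_i^\delta(Y)$, which form a smooth perturbation of (2.5). By (R2) and the implicit function theorem, $T_l$ is smooth.

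*Delays and cascades.* Between the times $t$ and $t+\delta\omega$, the quantity $h_i(Y)/\delta$ increases by

$$\int_0^\omega(\mathrm Dh_iF^\delta)\big(Y(t+\delta u)\big)\,\mathrm du .$$

This expression is smooth, and it equals $\omega\,\mathrm Dh_iF$ at $\varepsilon=0$. We recover the impact rule and the updates of Definition 1. By (2.3), the delays have no other effect at $\varepsilon=0$.

*Short arcs.* Put $\nu=\nu_{K\setminus i,i}$, and let $u$ be the time elapsed on the arc divided by $\varepsilon$. The equations for $Y$ and for the other depths are those of an ordinary arc multiplied by $\varepsilon$, while

$$\frac{\mathrm d\eta_i}{\mathrm du}=\varepsilon\big(-\alpha_C\eta_i+b_i^\delta(Y)\big)-\alpha_J\frac{\nu(Y)}{\varepsilon}.$$

The function $\nu(Y(u))$ is smooth in all the parameters. It vanishes for $\varepsilon=0$, and it is $O(\varepsilon^2)$ for $u=0$. Hence $\nu(Y)/\varepsilon$ is smooth and equals $au$ at $\varepsilon=0$, where $a=\mathrm D\nu\,F$ is positive by (2.4) and (R2). For $\varepsilon=0$, the depth $\eta_i$ therefore has a simple zero at

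$$u=\sigma:=\sqrt{2\eta_i/(\alpha_Ja)}, \tag{3.2}$$

the right-hand side being evaluated at the unsticking. The implicit function theorem shows that $c_l$ is smooth.

At $\varepsilon=0$, the guards that vanish at the start of an arc do so by construction. All the other conditions of Definition 2 persist near the reference trajectory, since they are open. The model is thus $X(x_0,\theta)$, and it is regular. The two uniform estimates follow from the smooth dependence of the finitely many arcs and of their end times. □

### 3.2. Comparison with the iterates

The scheme is said to have an *impact* on $h_j$ at a step $n\le T/\delta$ if $h_j(x_{n-1})<0\le h_j(x_n)$ and if the run of negative values of $h_j$ ending at step $n-1$ contains a value below $-\sqrt\delta$. The phase of this impact is

$$\frac{h_j(x_n)}{h_j(x_n)-h_j(x_{n-1})}.$$

Let $k^\delta$ be the number of impacts and $\theta^\delta$ the list of their phases, ordered by $n$ and then by $j$.

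Let $m$ be the number of the arc that ends with the last reference impact, with $m=0$ if $k=0$. The vector $(\omega_1,\dots,\omega_m)$ is *synchronized* if the first $m$ arcs of $Y$ end at multiples of $\delta$, that is, if

$$c_l+\delta_l\omega_l\in\delta_l\mathbb Z,\qquad l=1,\dots,m. \tag{3.3}$$

**Proposition 2.** *There are neighborhoods $\mathcal N$ of $\bar x_0$ and $\Theta$ of $(\bar\theta_1,\dots,\bar\theta_k)$ with the following property. Let $\gamma>0$, and let $\delta$ be small enough depending on $\gamma$. Let $x_0\in\mathcal N$ and $\theta\in\Theta$ satisfy one of two conditions:*

1. *$\theta_j=\theta_j^\delta$ for all $j\le\min(k,k^\delta)$;*
2. *$\theta$ is the list of the impact delays of a synchronized vector in $[\gamma,1-\gamma]^m$.*

*Then $k^\delta=k$, $|\theta^\delta-\theta|\le C\delta$, and $\sup_{[0,T]}\|x^\delta-X(x_0,\theta)\|\le C\sqrt\delta$.*

*Proof.* Take $\Theta$ compact and interior to the range of the impact delays. We choose the delays one after the other. Assume that $\omega_1,\dots,\omega_{l-1}$ make the first $l-1$ arcs end on the grid $\delta\mathbb Z$. Assume also that the scheme uses the same modes as $Y$ up to and including the first step of the $l$-th arc. For $l=1$ this holds by (R1). As long as the modes agree, (3.1) and the discrete Gronwall lemma give

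$$\|x_n-Y(n\delta)\|\le C\delta^3. \tag{3.4}$$

*Step 1: the end of the arc.* Consider the guards (2.2) of the current mode. Some of them may vanish at the start of the reference arc; on a short arc, this is the case of $\nu_{K\setminus i,i}$. Such a guard has the required sign at the first iterate, by the induction hypothesis. By (R2), or because $a>0$, it then increases at each step of the arc during a time interval of fixed length.

Apart from these guards on this initial interval, Lemma 1 gives the following bounds along the arc, continued up to $T_l+2\delta$. Every nonterminal guard is at least $c\delta$, those of the contacts being $\delta\eta_i$. The terminal guard has the sign of $T_l-t$, and its modulus is at least $c\delta|T_l-t|$.

By (3.4), the scheme therefore keeps its mode until a step $n$ at which only the terminal guard fails, and

$$\omega_l:=n-T_l/\delta\in[-C\delta,\,1+C\delta].$$

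On the last arc there is no terminal guard, and the mode is kept until $T$.

*Step 2: the delay is admissible.* Under condition (2) and for $l\le m$, this $\omega_l$ differs by an integer from the prescribed delay. The two are thus equal once $C\delta<\gamma$. If the arc ends with an impact, put $v=\mathrm Dh_jF(Y(T_l))\ge c$. Then

$$h_j(x_n)=\delta\omega_lv+O(\delta^2),\qquad h_j(x_n)-h_j(x_{n-1})=\delta v+O(\delta^2).$$

Since $h_j\le-c$ somewhere on the arc, the scheme has an impact at step $n$, with phase $\omega_l+O(\delta)$. Hence $\omega_l$ lies in its admissible range under either condition.

*Step 3: the next mode.* After a switch, an unsticking or a short arc, (2.2) and (2.4) show that $x_n$ has the mode of the next arc. After an impact or an exit, the numbers $h_i(x_n)/\delta$, $i\in Z^*$, are close to the initial depths of the reference cascade. These depths are positive, except for an exiting constraint, for which we know that $h_i(x_n)<0$. By (R3), the following iterates go through the modes of the reference cascade and reach the mode of the next arc.

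An upward crossing of zero during these steps occurs a bounded number of steps after the constraint was last nonnegative. It is therefore not counted as an impact. This completes the induction, and the estimates follow from (3.4) and Lemma 1. □

## 4. Convergence in law

### 4.1. Constant time steps

Let the initial point $x_0=x_0(z)$ be a smooth function of a parameter $z\in\mathbb R^d$.

**Definition 3.** A regular trajectory is *nonresonant* if $(c_1,\dots,c_m)|_{\varepsilon=0}$ have linearly independent differentials with respect to $(z,\theta)$. These clocks are the times of the events up to the last impact, together with the numbers (3.2) of the unstickings among them.

**Theorem 1.** *Let $z$ have a density $f$, and let the phases be independent, uniform on $(0,1)$ and independent of $z$. Let $\mathcal G$ be the event that $X=X(x_0(z),\theta)$ is regular on $[0,T]$ and nonresonant. For every bounded continuous function $\Phi\ge0$ on $\mathbb R^d\times\mathcal C([0,T],V)$,*

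$$\liminf_{\delta\to0}\mathbb E\,\Phi(z,x^\delta)\ \ge\ \mathbb E\big[\Phi(z,X)\,\mathbf 1_{\mathcal G}\big]. \tag{4.1}$$

*In particular, if $\mathbb P(\mathcal G)=1$, then $(z,x^\delta)$ converges in law to $(z,X)$.*

By (3.3), each delay is the fractional part of a large function of $z$ and of the previous delays. The next lemma shows that these nested fractional parts equidistribute.

**Lemma 2.** *Let $\Psi(z,\omega_1,\dots,\omega_m)$ be continuous, with compact support in the interior of the domain of the clocks. Assume that $(c_1,\dots,c_m)|_{\varepsilon=0}$ is a submersion on this support. Then*

$$\int\sum_{\omega\ \mathrm{synchronized}}\Psi(z,\omega)\,\mathrm dz\ \longrightarrow\ \iint\Psi\,\mathrm dz\,\mathrm d\omega\qquad\text{as }\varepsilon\to0 .$$

*Proof.* Let $S_\varepsilon(z,\omega)=(c_l+\delta_l\omega_l)_{l\le m}$, which converges in $\mathcal C^1$ to the submersion $S_0$. By a partition of unity, we may assume that $\Psi$ is supported in a small ball on which $(S_\varepsilon,\zeta)$ is a diffeomorphism for all small $\varepsilon\ge0$, for some linear map $\zeta:\mathbb R^{d+m}\to\mathbb R^d$. With this change of variables, the image of $\Psi\,\mathrm dz\,\mathrm d\omega$ by $S_\varepsilon$ has a continuous density $Q_\varepsilon$. These densities are supported in a fixed compact set and converge uniformly to $Q_0$.

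Since $c_l$ does not depend on $\omega_l,\dots,\omega_m$, the map $(z,\omega)\mapsto(z,S_\varepsilon)$ is injective for $\varepsilon>0$, with Jacobian $\delta_1\cdots\delta_m$. This second change of variables gives

$$\delta_1\cdots\delta_m\,Q_\varepsilon(y)=\int\sum_{\omega:\,S_\varepsilon(z,\omega)=y}\Psi(z,\omega)\,\mathrm dz .$$

The identity holds for every $y$, because both sides are continuous. Summing it over $y\in\prod_l\delta_l\mathbb Z$ yields Riemann sums that converge to $\int Q_0=\iint\Psi$. □

*Proof of Theorem 1.* Let $\mathcal G_k\subset\mathbb R^d\times(0,1)^k$ be the set of parameters giving a regular nonresonant trajectory with exactly $k$ impacts. It is open by Lemma 1. We claim that for $\psi\in\mathcal C_c(\mathcal G_k)$ with $0\le\psi\le1$,

$$\liminf_{\delta\to0}\int_{\{k^\delta=k\}}\Phi(z,x^\delta)\,\psi(z,\theta^\delta)f(z)\,\mathrm dz\ \ge\ \iint\Phi(z,X)\,\psi(z,\theta)f(z)\,\mathrm dz\,\mathrm d\theta. \tag{4.2}$$

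By approximation in $L^1$, we may take $f$ continuous. By a partition of unity, we may assume that Proposition 2 applies on the support of $\psi$ with a single reference trajectory. If $k=0$, that proposition gives the claim directly. Otherwise, choose $\chi\in\mathcal C_c((0,1))$ with $0\le\chi\le1$, and set

$$\Psi(z,\omega)=\Phi\big(z,X(x_0(z),\theta)\big)\,\psi(z,\theta)\,f(z)\prod_l\chi(\omega_l).$$

Here $\theta$ is the list of the impact delays, and the product runs over the other indices $l\le m$.

For each $z$, the triangular system (3.3) has at most one solution in $(0,1)^m$. If it has one in the support of $\Psi$, Proposition 2 shows that $k^\delta=k$ and that the integrand on the left of (4.2) is at least $\Psi(z,\omega)-o(1)$. The error is uniform by compactness, and such $z$ lie in a bounded set. Elsewhere the integrand is nonnegative. By Lemma 2, the lower limit is at least $\iint\Psi$. Letting $\chi$ increase to $1$ proves (4.2).

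The events $\{k^\delta=k\}$ are disjoint. Summing (4.2) over $k$ and letting the functions $\psi$ increase to $\mathbf 1_{\mathcal G_k}$ gives (4.1). If $\mathbb P(\mathcal G)=1$, applying (4.1) to $\sup\Phi-\Phi$ gives the reverse inequality for the upper limit. □

### 4.2. Two ways of obtaining nonresonance

**Proposition 3.** *Let $V=\mathbb R^d$ and $z=x_0$. A regular trajectory is nonresonant if every event preceding its last impact is an impact whose constraint stays in contact until that last impact. This applies in particular when the only impact is the first event.*

*Proof.* The clocks are the impact times $t_1<\dots<t_k$, on constraints $j_1,\dots,j_k$ which all vanish at $X(t_k)$. Take $t'$ close to $t$ and put $t_0'=0$. Integrate backwards from the point $X(t_k)$ at time $t'_k$, using the field of the $l$-th arc on $[t'_{l-1},t'_l]$. By (2.3), the arcs after the $l$-th one preserve $\{h_{j_l}=0\}$. The initial point so obtained therefore has impact times $t'$. Thus $x_0\mapsto(t_1,\dots,t_k)$ has a smooth local right inverse. □

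We now allow slowly varying steps. Replace $\delta$ in (1.2) by $\delta\rho(n\delta)$, and keep the convention $x^\delta(n\delta)=x_n$. Here

$$\rho(t)=1+\sum_{l\ge0}z_l\,\frac{t^l}{l!},$$

where the $z_l$ are independent and uniform on $[-\gamma,\gamma]$, and $\gamma\in(0,e^{-T})$ is arbitrarily small. Let $X^\rho$ be given by Definition 1, with independent uniform phases and with $\alpha_J,\alpha_C$ replaced by $\rho(t)\alpha_J,\rho(t)\alpha_C$.

**Theorem 2.** *Let $x_0\in V$ be fixed. If $X^\rho$ is almost surely regular on $[0,T]$, then $x^\delta$ converges in law to $X^\rho$ in $\mathcal C([0,T],V)$.*

*Proof.* Condition on $(z_l)_{l\ge d}$, and append $t$ and $z=(z_0,\dots,z_{d-1})$ to the state. The scheme becomes a constant step scheme for the fields $(\rho F_{I,K},1,0)$. The previous proofs only use the smoothness of the fields and guards and the properties (2.2) to (2.4). They remain valid when $\alpha_J,\alpha_C$ are smooth positive functions of the state.

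By Fatou's lemma, (4.1) therefore holds for functions of the path, with $\mathcal G$ the event that $X^\rho$ is regular and nonresonant for this choice of $z$. These events increase with $d$. It remains to show that every regular trajectory is nonresonant for large $d$.

By the variational equations of the arcs, the derivative of a clock with respect to $\rho$ is a finite signed measure on $[0,T]$. It consists of a piecewise continuous density and of atoms at the event times. The atoms come from the impact rule, the cascades and (3.2).

* For an event time $\tau$, this measure is carried by $[0,\tau)$. Its density tends to $-1/\rho(\tau)$ at $\tau$, because the time derivative of the guard is proportional to $\rho$. For an exit, that derivative is $\frac12\rho^2\mathrm D^2h_i(F,F)$, and the limit is $-2/\rho(\tau)$.
* For an unsticking at time $\tau$, formula (3.2) becomes $\sigma=\rho(\tau)^{-1}\sqrt{2\eta_i/(\alpha_Ja)}$. The measure is carried by $[0,\tau]$ and has the atom $-\sigma/\rho(\tau)\neq0$ at $\tau$.

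Consider a vanishing linear combination of these measures, and the latest event that it involves. The atom shows that the coefficient of its clock $\sigma$, if there is one, is zero. The density then shows that the coefficient of its time is zero. Hence the measures are linearly independent. Since polynomials are dense in $\mathcal C([0,T])$, the measures remain independent on polynomials of degree less than $d$ for large $d$. □

## 5. Two academic test cases

In this section the inner product is Euclidean, $\alpha_J=\alpha_C=1$, and the step is constant.

### 5.1. Test case 1: a minimizer selected by the arithmetic of the step

Let $W$ be a polynomial with $W'(w)=w(w-\frac14)(w-1)$, and consider

$$\min_{(s,y)\in\mathbb R^2}\ W(s+y)-sy\quad\text{s.t.}\quad g:=s=0,\quad h:=s+y-(s-2)^2\le0 . \tag{5.1}$$

The constraints are qualified everywhere. There are exactly two local minimizers, $(0,0)$ and $(0,1)$, and only the second one is global.

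**Theorem 3.** *Let $\bar x_0=(3e^{1/4},\,1-3e^{1/4})$.*

1. *For all large integers $N$, the scheme (1.2) started at $\bar x_0$ with $\delta=1/N$ converges to $(0,1)$ if $N\equiv0,1\pmod 4$, and to $(0,0)$ if $N\equiv2,3\pmod4$.*
2. *For every $\gamma>0$ there is a bounded neighborhood $B$ of $\bar x_0$ with the following property. If $E\subset B$ is measurable and $\mathcal B_\delta$ is the basin of attraction of either minimizer for (1.2), then $\liminf_{\delta\to0}|E\cap\mathcal B_\delta|\ge(\frac12-\gamma)|E|$.*

*Proof.* Put $w=s+y$ and $r=s-2$, so that $h=w-r^2$. In every mode $\dot s=-s$. In the free mode $(\emptyset,\emptyset)$ we have $\dot w=-W'(w)$. On $\{h=0\}$, the corresponding derivative of $h$ is

$$v(r)=2r(r+2)-W'(r^2).$$

For $|r|\le1$ it has the sign of $r$, since $|W'(r^2)|\le|r|$. In contact, the multiplier is $s-W'(r^2)$, which is positive for $|r|\le1$. Equation (2.5) reads $\dot\eta=-\eta-s^2$, so that $\eta/s-s$ is constant along a contact arc.

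*The limit trajectories.* Let $\theta\in(0,1)\setminus\{\frac14,\frac12,\frac34\}$. From $\bar x_0$ we have $w=1$ until an impact at $r=1$, where $\eta=6\theta$. The conserved quantity shows that an exit occurs at $r_1=1-2\theta$.

If $r_1<0$, the constraint is released. If $r_1>0$, there is a rebound to the depth $v(r_1)$, followed by an exit at

$$r_2=-r_1+\frac{W'(r_1^2)}{r_1+2}.$$

For $0<r_1<\frac12$ we have $0<W'(r_1^2)<r_1$, hence $r_2\in(-r_1,0)$. For $\frac12<r_1<1$ we have $0<-W'(r_1^2)<2(1-r_1)$, hence $r_2\in(-1,-r_1)$.

In all cases the constraint is released at some $r_*\in(-1,0)$. There, $w=r_*^2$ is less than $\frac14$ if $\theta\in(\frac14,\frac34)$, and greater than $\frac14$ otherwise. Afterwards $w$ stays in $(0,1)$, on the same side of $\frac14$. No further impact occurs, because $v<0$ for $-1<r<0$ and $h\le w-1<0$ for $r\le-1$. The trajectory is thus regular on $[0,3]$. At time $3$ it lies in

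$$U_0=\{0<s<\tfrac12,\ -1<w<\tfrac14\}\ \text{ if }\theta\in(\tfrac14,\tfrac34),\qquad U_1=\{0<s<\tfrac12,\ \tfrac14<w<2\}\ \text{ otherwise}.$$

*Trapping.* On $U_0\cup U_1$ we have $h<0$, so that $s_{n+1}=(1-\delta)s_n$ and $w_{n+1}=w_n-\delta W'(w_n)$. For small $\delta$ the second map is increasing on $[-1,2]$, with fixed points $0,\frac14,1$. Hence $U_0$ and $U_1$ are invariant, and they are attracted by $(0,0)$ and $(0,1)$ respectively.

*Proof of (1).* Until the first impact, $w_n=1$ and $s_n=3e^{1/4}(1-1/N)^n$. This impact occurs at the step $\lceil L\rceil$, where

$$L=\frac{-1}{4\log(1-1/N)}=\frac N4-\frac18+O(1/N).$$

Its phase is $\lceil L\rceil-L+O(1/N)$. It tends to $\frac18,\frac78,\frac58,\frac38$ for $N\equiv0,1,2,3\pmod 4$ respectively. By Proposition 2, $x_{3N}$ lies in $U_1$ in the first two cases and in $U_0$ in the last two.

*Proof of (2).* Fix $i\in\{0,1\}$. Choose a compact set of phases as above, of measure at least $\frac12-\gamma$, that lead to $U_i$. By Lemma 1 and compactness, the trajectories with these phases remain regular and end in $U_i$ for all $x_0$ close to $\bar x_0$. They are nonresonant by Proposition 3. Inequality (4.1) extends to indicators of open sets by monotone approximation. If $|E|>0$, we apply it with $f=\mathbf 1_E/|E|$ to the set of paths ending in $U_i$. □

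**Remark 1.** The restarted ODE of [4] stays on $\{h=0\}$ as long as the multiplier is positive, hence beyond $r=-1$. It differs from all the limit trajectories computed above.

**Remark 2.** In [4, Section 4.2], a constraint is taken into account as soon as $h_i\ge-\mathtt h\|\nabla h_i\|$, where $\mathtt h$ is chosen in accordance with the step length. Let $\mathtt h=\kappa\delta$ and $e_i=\kappa\|\nabla h_i\|$. Along trajectories whose modes all satisfy $K=I$, this variant uses the same fields, with $h_i$ replaced by $h_i+\delta e_i$ in the guards. The proof of Theorem 1 then applies with $\eta_i=h_i/\delta+e_i$, and (2.5) becomes

$$\dot\eta_i=-\alpha_C\eta_i+\tfrac12\mathrm D^2h_i(F,F)+\alpha_Ce_i+\mathrm De_i\,F .$$

For a spherical obstacle of radius $R$, exits are therefore excluded when $\kappa\ge\|F\|^2/(2\alpha_CR)$ along the contact.

However, no value of $\kappa$ suits all problems. For small $\kappa$, the regular trajectories of (5.1) with phases near $\frac18$ and $\frac38$ persist, so both minimizers are reached with positive limiting probability. Replacing $J,g,h$ by $\lambda^2J(\cdot/\lambda)$, $\lambda g(\cdot/\lambda)$, $\lambda h(\cdot/\lambda)$ dilates the iterates and amounts to replacing $\kappa$ by $\kappa/\lambda$.

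### 5.2. Test case 2: a linear program

By Proposition 1, the phases have no effect on regular trajectories of a convex problem. We now show that randomness reappears in the presence of sliding. Consider, for $x=(s,y_1,y_2)\in\mathbb R^3$,

$$\min\ s-4y_1-9y_2\quad\text{s.t.}\quad\begin{cases}h_1:=s\le0,& h_2:=-s-3y_1+y_2\le0,\\ h_3:=s+y_1\le0,& h_4:=-s-1\le0.\end{cases} \tag{5.2}$$

The constraints are qualified everywhere, and the unique minimizer is $(-1,1,2)$. Set $T=1/20$ and

$$B=\big\{2.45<s<2.6,\ \ |h_2|<10^{-4},\ \ -\tfrac1{100}<h_3<-\tfrac1{200}\big\}.$$

**Theorem 4.** *For each $x_0\in B$ there are two distinct curves $X^\pm(x_0)$ on $[0,T]$ and a number $P(x_0)\in(0,1)$ with the following properties.*

1. *If $x_0$ has a density on $B$, then $(x_0,x^\delta)$ converges in law to $(x_0,X)$. Given $x_0$, the curve $X$ equals $X^+$ with probability $P(x_0)$, and $X^-$ otherwise.*
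2. *For any sequence of steps tending to zero, the paths $x^\delta$ fail to converge uniformly on $[0,T]$ for almost every $x_0\in B$.*

*Proof.* We use the linear coordinates $(s,h_2,h_3)$. Formula (2.1) gives the following table. The nonzero multipliers are $\mu_3=\frac32$ in the third row and $(\mu_2,\mu_3)=(\frac43,\frac{25}6)$ in the fourth.

| $\widetilde I$ | $\widehat I$ | $-\boldsymbol\xi_J$ | velocity of $(s,h_2,h_3)$ |
|---|---|---|---|
| $\{1\}$ | $\emptyset$ | $(-1,4,9)$ | $(-1-s,\ s-2,\ 3-s)$ |
| $\{1,2\}$ | $\emptyset$ | $(-1,4,9)$ | $(-1-s,\ -2-h_2,\ 3-s+\frac3{10}(s+h_2))$ |
| $\{1,3\}$ | $\{3\}$ | $(-\frac52,\frac52,9)$ | $(-\frac52-s,\ 4-2s+3h_3,\ -h_3)$ |
| $\{1,2,3\}$ | $\{2,3\}$ | $\frac{23}6(-1,1,2)$ | $(-\frac{23}6-s,\ -h_2,\ -h_3)$ |

The velocity of $s$ lies in $(-7,0)$, so $2.1<s<2.6$ on $[0,T]$. In the first two rows, the velocity of $h_3$ lies in $(0.4,2)$. Hence $h_3$ reaches zero at a time between $1/400$ and $1/40+\delta$.

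*Before $h_3$ reaches zero.* Fix the first two coordinates of $x_0$, and consider the recursion defined by the first two rows alone. Within a time $10^{-3}+\delta$, the value $h_2(x_n)$ enters $[-2\delta,\delta)$, and it stays there. From then on, let $\chi_n=1$ if $h_2(x_n)\ge0$, and $\chi_n=0$ otherwise. Two consecutive $\chi_n$ are never both equal to $1$, and

$$h_2(x_{n+1})-h_2(x_n)=\delta\,(s_n-2-s_n\chi_n)+O(\delta^2).$$

Summing over any time interval shows that $t\mapsto\chi_{\lfloor t/\delta\rfloor}$ converges weakly-$*$ to $(s-2)/s$, where $\dot s=-1-s$.

Moreover $h_3(x_n)=h_3(x_0)+A_n$, where the increasing sequence $A_n$ does not depend on $h_3(x_0)$. By the table, $A_{\lfloor t/\delta\rfloor}$ converges uniformly to a function $A$ which satisfies, during the sliding motion,

$$\dot A=3-s+\tfrac3{10}(s-2)=\tfrac1{10}(24-7s).$$

Let $\tau$ be defined by $A(\tau)=-h_3(x_0)$.

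*The two outcomes.* Let $n$ be the first step with $h_3(x_n)\ge0$, and put $\iota_\delta(x_0)=\chi_n$. If $\iota_\delta=1$, the fourth row applies until $T$, because it multiplies $h_2$ and $h_3$ by $1-\delta$ at each step. If $\iota_\delta=0$, the third row applies until $T$, because $h_3$ remains in $[0,2\delta]$ and $4-2s+3h_3<0$.

Let $X^+$ and $X^-$ continue the limit path after $\tau$ by the fourth and the third row respectively. They differ, since their values of $\dot s$ differ. The uniform distance from $x^\delta$ to the curve selected by $\iota_\delta$ tends to zero.

*Their probabilities.* We have $\iota_\delta=1$ exactly when $-h_3(x_0)$ lies in an interval $(A_{n-1},A_n]$ with $\chi_n=1$. In that case $\chi_{n-1}=0$, so this interval has length $\delta(3-s_{n-1})$. Over any time interval, the total length of these intervals therefore tends to $\int(3-s)\frac{s-2}s\,\mathrm dt$. Dividing by $\dot A$, we find that $\iota_\delta$ converges weakly-$*$, as a function of $h_3(x_0)$, to

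$$P(x_0)=\frac{10\,(s-2)(3-s)}{s\,(24-7s)}\bigg|_{s=s(\tau)}\in(0,1).$$

By dominated convergence in the other two coordinates, $\iota_\delta$ converges weakly-$*$ to $P$ in $L^\infty(B)$. This proves (1).

If the paths converged along a sequence of steps on a set of positive measure, $\iota_\delta$ would be eventually constant at each point of that set. Its weak limit would then take values in $\{0,1\}$ there, a contradiction. This proves (2). □

## 6. Conclusion and perspectives

From an infeasible initial point, reducing the step of the null space algorithm need not stabilize the optimization path, nor the local minimizer that is reached. Under the hypotheses of Theorem 1 or Theorem 2, it is the law of the path that stabilizes, and this law is given by Definition 1. It involves the second derivatives of the constraints, which do not appear in the ODE.

Regularity is an assumption in these two theorems. It is an open condition, but we do not claim that it is generic: it excludes sliding motions and accumulations of rebounds. We have computed the limit in the presence of sliding only for (5.2). A general treatment would require the invariant measures of the piecewise translations considered in [9]. We also do not know the weakest nonresonance condition under which Theorem 1 holds.
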